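\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hI}{\widehat{\mathcal{I}}}
\newcommand{\ho}{\widehat{\omega}}
\def\refmark{\par\vskip 2mm\noindent\hangindent=20pt\hangafter=1}

\begin{document}

\begin{center}
{\LARGE\bf A note on the sure screening property of\\[2mm]
Chatterjee's coefficient of correlation}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The XI-SIS procedure screens predictors by Chatterjee's rank correlation.
Chen (2020) stated a deviation bound and a sure screening property for it,
with no regularity conditions. As printed, and in its setting $p\gg n$, that
theorem has a two-line proof, because its probability bound exceeds one. What
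it is meant to express, a polynomial rate of convergence for every
distribution, is false, and we give a counterexample. We then prove an
informative version by applying the bounded difference inequality to the
number of switches in a binary string. This version holds for every
nonconstant response, has a purely exponential bound with explicit constants,
and contains one bias term. It gives the intended theorem under a bias
condition that is necessary up to a factor of three.
\end{abstract}

\noindent\underline{\bf Short title}: A short proof for XI-SIS

\section{Introduction}

When predictors far outnumber observations, it is common to begin by
discarding those that show little marginal dependence on the response. Fan and
Lv (2008) did this with Pearson's correlation, and Li et al.\ (2012) with the
distance correlation. Such a rule has the \emph{sure screening property} if it
keeps every relevant predictor with probability tending to one. Chen (2020)
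proposed the rule XI-SIS, built on the coefficient of Chatterjee (2021), and
Chen et al.\ (2026) studied a variant for censored data that uses a different
estimator.

The argument of Chen (2020) passes through two auxiliary statistics. It uses
the Glivenko--Cantelli theorem, the strong law, and the Markov,
Dvoretzky--Kiefer--Wolfowitz and Hoeffding inequalities. It also has a gap:
Step~1.3 there moves from concentration about a mean to concentration about
the population coefficient, and so omits the bias. Our comments refer to the
arXiv version of that paper.

The closest rigorous argument known to us is the consistency proof of
Chatterjee (2021), extended by Azadkia and Chatterjee (2021). It concentrates
an auxiliary numerator about its mean by bounded differences. It then finds
the limit of that mean through the Glivenko--Cantelli theorem, nearest
neighbor lemmas and Lusin's theorem. Rates for the bias under smoothness
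conditions appear in Azadkia and Chatterjee (2021), Lin and Han (2022) and
Azadkia et al.\ (2025). Kroll (2024) related the bias to the variation of the
conditional distributions and showed that it need not be negligible at the
scale $n^{-1/2}$. B\"ucher and Dette (2024) showed that inference on the
coefficient cannot be uniform over all distributions.

In this note we prove the theorem as printed, disprove its intended meaning,
and give a short proof of a corrected version. That proof works with the
estimator itself and quotes only McDiarmid's inequality. The use of this
inequality here is Chatterjee's idea. The simplification is that one
observation about binary strings controls both the fluctuations and the mean,
so no auxiliary statistic or limit theorem is needed. Two familiar devices
also enter: the replace-one argument of stability theory (Bousquet and
Elisseeff 2002), and the expansion of squared successive differences used in
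variance estimation (Rice 1984).

Section~\ref{notation} fixes notation, Section~\ref{main} states the results,
Section~\ref{examples} gives the counterexamples, and Section~\ref{summary}
concludes. The two longer proofs are in the appendices.

\section{Notation and Models}\label{notation}

We observe $n\ge2$ independent copies $(X_{i1},\dots,X_{ip},Y_i)$ of a real
random vector $(X_1,\dots,X_p,Y)$, where $Y$ is not almost surely constant.
The dimension and the distribution may depend on $n$. Our positive results
assume no regression model. In particular, they cover the two additive models
of Chen (2020),
\begin{equation}\label{models}
Y=\sum_{k=1}^q f_k(X_k)+\epsilon
\qquad\text{and}\qquad
\mathrm{logit}\{\pr(Y=1\mid X)\}=\sum_{k=1}^q f_k(X_k).
\end{equation}
Let $\mu$ be the law of $Y$. Using regular conditional distributions, put
\[
G(t)=\pr(Y\ge t),\qquad g_{k,t}(x)=\pr(Y\ge t\mid X_k=x),\qquad
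S=\int G(1-G)\,d\mu .
\]
Since $Y$ is not constant, $0<S\le1/4$. We write $I(\cdot)$ for an indicator
and $\TV(h)$ for the total variation of a function $h$ on the line.

\section{The Methodology and Main Results}\label{main}

\subsection{The coefficient and its bias}

Fix $k$ and sort the sample by the $k$th predictor, obtaining
$(X_{k,(i)},Y_{(i)})$ for $i=1,\dots,n$. As in Chatterjee (2021), ties are
broken at random. We do this with independent uniform labels $U_1,\dots,U_n$,
and by index if labels tie. Let $r_i=\#\{j:Y_j\le Y_{(i)}\}$ and
$\ell_i=\#\{j:Y_j\ge Y_{(i)}\}$. The population coefficient (Dette et al.\
2013; Chatterjee 2021) and its estimator are
\[
\omega_k=\frac1S\int\var\{g_{k,t}(X_k)\}\,d\mu(t)\in[0,1],
\qquad
\ho_k=1-\frac{n\sum_{i=1}^{n-1}|r_{i+1}-r_i|}{2\sum_{i=1}^n\ell_i(n-\ell_i)},
\]
with $\ho_k=0$ if the denominator vanishes. We shall see that $\ho_k$
concentrates about $\omega_k-b_k$, where
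\[
b_k=\frac1S\int\Delta_k(g_{k,t})\,d\mu(t),\qquad
\Delta_k(h)=\frac1{2n}\sum_{i=1}^{n-1}
E\big[\{h(X_{k,(i+1)})-h(X_{k,(i)})\}^2\big].
\]
The bias term $b_k$ depends on $n$ and has three elementary properties.

\begin{description}
\item[(P1)] \emph{$0\le b_k\le2\omega_k$.} The inequality
$(u-v)^2\le2(u-m)^2+2(v-m)^2$ with $m=Eh(X_k)$ gives
$\Delta_k(h)\le2\var\{h(X_k)\}$. Now take $h=g_{k,t}$ and integrate.

\item[(P2)] \emph{$b_k\le(2nS)^{-1}\int\TV(g_{k,t})\,d\mu(t)$.} If
$0\le h\le1$, each squared increment is at most the absolute increment, so
$\Delta_k(h)\le\TV(h)/(2n)$.

\item[(P3)] \emph{If the law of $(X_k,Y)$ is fixed, then $b_k\to0$.} We use a
density argument in the manner of Stone (1977). For a step function $s$ with
finitely many jumps and values in $[0,1]$, the last two bounds on $\Delta_k$
give
\[
\Delta_k(g_{k,t})\le2\Delta_k(g_{k,t}-s)+2\Delta_k(s)
\le4E\big[\{g_{k,t}(X_k)-s(X_k)\}^2\big]+\TV(s)/n .
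\]
The expectation can be made arbitrarily small, so $\Delta_k(g_{k,t})\to0$ for
each $t$. Dominated convergence applies because $\Delta_k(g_{k,t})\le1/2$.
\end{description}

\subsection{Feature Screening Method}

The active set $\cI$ consists of the indices $k$ for which $X_k$ and $Y$ are
dependent, and $q=|\cI|$. Given $c>0$ and $0<\kappa<1/2$, XI-SIS returns
\[
\hI=\{k:\ho_k\ge\delta_n\},\qquad\text{where }\delta_n=cn^{-\kappa}.
\]

\subsection{Theoretical Results}

For $K>0$, the quantity that appears in Theorem~3.1 of Chen (2020) is
\[
\beta_n=\frac{3}{2cKn^{1-\kappa}}+3\exp\big(-2n^{1-2\kappa}c^2K^2/9\big),
\]
its first term being written there as $\exp\{-\log(2cn^{1-\kappa}K/3)\}$.
Here is that theorem, with its standing assumption $p\gg n$ weakened. The
constants must not depend on $n$, since otherwise a small $K$ always makes
$\beta_n\ge1$.

\begin{theorem}\label{printed}
Suppose that $p\ge n^{1/2+a}$ for a fixed $a\in(0,1/2)$, as is the case when
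$p\ge n$. There are constants $c,K>0$ and $\kappa\in(0,1/2)$ such that
\begin{equation}\label{chen}
\pr\Big(\max_{1\le k\le p}|\ho_k-\omega_k|>cn^{-\kappa}\Big)\le p\beta_n .
\end{equation}
If also $\min_{1\le k\le p}\ho_k\ge cn^{-\kappa}$, then
$\pr(\hI\supseteq\cI)\ge1-q\beta_n$.
\end{theorem}

\noindent\emph{Proof.} Take $c=K=1$ and $\kappa=1/2-a$. Then
$p\beta_n\ge3/2$, which proves (\ref{chen}). The additional hypothesis says
that $\hI=\{1,\dots,p\}$, and this set contains $\cI$. \hfill$\square$

\medskip
So the printed statement is true but says nothing about screening. An
informative result needs a bound that tends to zero when $p\gg n$, and a
hypothesis on population quantities. The next theorem has both.

\begin{theorem}\label{thm}
For every $k$, every $n\ge2$ and every $\delta\in(0,1]$,
\begin{equation}\label{key}
\pr\big(|\ho_k-\omega_k+b_k|\ge\delta\big)\le2\exp(-nS^2\delta^2/32).
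\end{equation}
Further, take any $c>0$ and $\kappa\in(0,1/2)$ with
$\delta_n=cn^{-\kappa}\le2$. Put $K=3S/16$ and
\[
\eta_n=2\exp\big(-2n^{1-2\kappa}c^2K^2/9\big),
\]
so that $\eta_n<\beta_n$.
\begin{enumerate}
\item[(a)] If $\max_k b_k\le\delta_n/2$, then
$\pr(\max_k|\ho_k-\omega_k|>\delta_n)\le p\eta_n$.
\item[(b)] If $\max_k b_k\ge3\delta_n/2$, then
$\pr(\max_k|\ho_k-\omega_k|>\delta_n)\ge1-\eta_n$.
\item[(c)] If $\omega_k-b_k\ge3\delta_n/2$ for all $k\in\cI$, then
\[
\pr(\hI\supseteq\cI)\ge1-q\eta_n
\qquad\text{and}\qquad
\pr(\hI=\cI)\ge1-p\eta_n .
\]
\end{enumerate}
\end{theorem}

Part (a) is (\ref{chen}) without the polynomial term. For a fixed law of $Y$,
it therefore allows $\log p=o(n^{1-2\kappa})$. Part (b) shows that the
hypothesis of (a) is necessary up to a factor of three. That hypothesis
places no restriction on inactive predictors, for which $b_k=\omega_k=0$ by
(P1). By (P2), it holds whenever
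\[
\int\TV(g_{k,t})\,d\mu(t)\le cSn^{1-\kappa}\qquad\text{for all }k\in\cI .
\]
For a jointly normal pair, for instance, $g_{k,t}$ is monotone and the
integral is at most one. The hypothesis of (a), together with the customary
signal condition $\min_{k\in\cI}\omega_k\ge2cn^{-\kappa}$ (Li et al.\ 2012),
implies the hypothesis of (c).

For a fixed model, sure screening needs no regularity at all. Suppose that
$\cI$, $\mu$ and the laws of the active pairs $(X_k,Y)$ do not change with
$n$. Chatterjee (2021, Theorem~1.1) showed that $\omega_k=0$ only if $X_k$ and
$Y$ are independent. By (P3), the hypothesis of (c) then holds for all large
$n$. Hence $\pr(\hI\supseteq\cI)\to1$ for any $p$, and $\pr(\hI=\cI)\to1$ if
$\log p=o(n^{1-2\kappa})$. In addition, (\ref{key}), (P3) and the
Borel--Cantelli lemma recover Chatterjee's theorem that $\ho_k\to\omega_k$
almost surely.

\section{Counterexamples}\label{examples}

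\subsection{Setup}

Take independent variables $N$, $B$ and $W$, where $N$ is a positive integer,
$B$ is uniform on $\{0,1\}$ and $W$ is uniform on $(0,1)$. Put
$X_1=2N+B+W$, so that $B$ is the parity of $\lfloor X_1\rfloor$. Generate $Y$
from either model in (\ref{models}), with $q=1$, $f_1(X_1)=B$ and an
independent standard normal error. Let $X_2,\dots,X_p$ be standard normal and
independent of $(X_1,Y)$. We use two laws for $N$.
\begin{description}
\item[M1:] $\pr(N\ge j)=1/(1+\log j)$ for $j\ge1$. This law is free of $n$.
\item[M2:] $N$ is uniform on $\{1,\dots,n^2\}$.
\end{description}
In both cases a strictly increasing transformation makes $X_1$ standard
normal, and it changes neither $\omega_1$ nor $\ho_1$. Standardizing the
predictors therefore does not exclude these examples.

\subsection{Results}

\begin{theorem}\label{counter}
The coefficient $\omega_1$ is positive and does not depend on the law of $N$.
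For every $c>0$ and $\kappa\in(0,1/2)$, as $n\to\infty$,
\[
\pr\big(|\ho_1-\omega_1|>cn^{-\kappa}\big)\to1\ \text{ under M1},
\qquad
\pr(\hI\supseteq\cI)\to0\ \text{ under M2}.
\]
\end{theorem}

Under M1, the left side of (\ref{chen}) tends to one for every $p$, so no
bound that tends to zero can hold. If $p\le n^{1/2}$, then $p\beta_n\to0$, and
(\ref{chen}) is false for every choice of constants, even constants that
depend on the distribution. The exponent $1/2$ in Theorem~\ref{printed} is
thus sharp. Model M2 is in the spirit of B\"ucher and Dette (2024). It shows
that the customary signal condition alone does not give sure screening when
the distribution varies with $n$.

\section{Summary}\label{summary}

The theorem of Chen (2020) holds trivially for $p\gg n$ and fails for
$p\le n^{1/2}$, and no informative bound of its form holds for all
distributions. Inequality (\ref{key}) does hold for all distributions with a
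nonconstant response. It shows that rough dependence pulls $\ho_k$ downward.
Roughness can therefore hide an active predictor from XI-SIS, but it does not
cause inactive predictors to be selected.

\begin{appendices}

\section{Proof of Theorem~\ref{thm}}

We use the inequality of McDiarmid (1989). If $T$ is a measurable function of
$n$ independent arguments, and replacing any one argument changes $T$ by at
most $d$, then
\[
\pr(T-ET\ge u)\le\exp\{-2u^2/(nd^2)\}\qquad\text{for all }u>0 .
\]

\noindent\textbf{Step 1:} Proof of (\ref{key}).

Fix $k$, and call $(X_{ik},U_i,Y_i)$ the $i$th observation. For each $t$,
consider the binary string
\[
I(Y_{(1)}\ge t),\ \dots,\ I(Y_{(n)}\ge t).
\]
A \emph{switch} is a pair of adjacent unequal symbols. Put
\[
R(t)=\frac{\#\text{switches}}{2n},\qquad
V(t)=\frac{\#\text{ones}\cdot\#\text{zeros}}{n^2},
\]
and let $A=n^{-1}\sum_jR(Y_j)$ and $D=n^{-1}\sum_jV(Y_j)$. Positions $i$ and
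$i+1$ form a switch at $t=Y_j$ for exactly $|r_{i+1}-r_i|$ indices $j$. Hence
$A=\sum_i|r_{i+1}-r_i|/(2n^2)$. Also $D=\sum_i\ell_i(n-\ell_i)/n^3$, so
\[
\ho_k=1-A/D\qquad\text{whenever }D>0 .
\]

\noindent\underline{Step 1.1:} Replacing one observation.

Inserting a symbol into a binary string adds $0$, $1$ or $2$ switches.
Replacing an observation deletes one symbol and inserts another, so it changes
$R(t)$ by at most $1/n$. The same is true of $V(t)$, because $u(1-u)$ is
1-Lipschitz on $[0,1]$. This has two consequences.

First, $A$ and $D$ change by at most $3/(2n)$. Indeed, $R$ and $V$ take values
in $[0,1/2]$, so one term of each average moves by at most $1/2$, and the
others by at most $1/n$.

Second, recompute $R$ and $V$ with observation $j$ replaced by an independent
copy. The new functions are within $1/n$ of the old ones, have the same law,
and are independent of $Y_j$. Evaluating them at $Y_j$ and taking expectations
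gives
\begin{equation}\label{decouple}
\Big|EA-\int ER(t)\,d\mu(t)\Big|\le\frac1n,\qquad
\Big|ED-\int EV(t)\,d\mu(t)\Big|\le\frac1n .
\end{equation}

\noindent\underline{Step 1.2:} The means.

The number of ones is binomial, so $\int EV(t)\,d\mu(t)=(1-1/n)S$. Given all
the pairs $(X_{ik},U_i)$, the symbols are independent with means
$g_i=g_{k,t}(X_{k,(i)})$. Positions $i$ and $i+1$ then form a switch with
probability
\[
g_i(1-g_i)+g_{i+1}(1-g_{i+1})+(g_{i+1}-g_i)^2 .
\]
In the sum over $i<n$, each term $g_i(1-g_i)\le1/4$ occurs twice, except that
the first and the last occur once. Hence $ER(t)$ is within $1/(4n)$ of
\[
E\big[g_{k,t}(X_k)\{1-g_{k,t}(X_k)\}\big]+\Delta_k(g_{k,t})
=G(t)\{1-G(t)\}-\var\{g_{k,t}(X_k)\}+\Delta_k(g_{k,t}).
\]
The right side integrates to $\theta S$, where $\theta=1-\omega_k+b_k$. By
(P1), $0\le\theta\le2$. Together with (\ref{decouple}), this yields
\begin{equation}\label{means}
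|EA-\theta S|\le\frac5{4n},\qquad|ED-S|\le\frac5{4n}.
\end{equation}

\noindent\underline{Step 1.3:} Concentration.

We may assume $nS\delta\ge20$, since otherwise $nS^2\delta^2<5$ and the bound
in (\ref{key}) exceeds one. Put
\[
T_+=A-(\theta+\delta)D,\qquad T_-=(\theta-\delta)D-A .
\]
If both are negative, then $D>0$ and
$|\ho_k-\omega_k+b_k|=|\theta-A/D|<\delta$. Since $|\theta\pm\delta|\le3$,
replacing one observation changes $T_\pm$ by at most $6/n$, and (\ref{means})
gives $ET_\pm\le-S\delta+5/n\le-3S\delta/4$. By McDiarmid's inequality,
\[
\pr(T_\pm\ge0)\le\exp\Big\{-\frac{2(3S\delta/4)^2}{36/n}\Big\}
=\exp(-nS^2\delta^2/32).
\]
Adding the two probabilities proves (\ref{key}).

\medskip
\noindent\textbf{Step 2:} Proof of (a) and (b).

Let $\mathcal E_k=\{|\ho_k-\omega_k+b_k|<\delta_n/2\}$. By (\ref{key}), this
event fails with probability at most $2\exp(-nS^2\delta_n^2/128)=\eta_n$. On
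$\mathcal E_k$,
\[
b_k-\delta_n/2<|\ho_k-\omega_k|<b_k+\delta_n/2 .
\]
The upper bound and a union bound over $k$ give (a). The lower bound, for a
$k$ that maximizes $b_k$, gives (b).

\medskip
\noindent\textbf{Step 3:} Proof of (c).

If $k\in\cI$, then $\mathcal E_k$ implies
$\ho_k>\omega_k-b_k-\delta_n/2\ge\delta_n$, so $k\in\hI$. If $k\notin\cI$,
then $\omega_k=b_k=0$, and $\mathcal E_k$ implies $k\notin\hI$. Union bounds
over $\cI$ and over all $k$ finish the proof. \hfill$\square$

\section{Proof of Theorem~\ref{counter}}

The response depends on $X_1$ only through $B$, so
$g_{1,t}(X_1)=\alpha(t)+\gamma(t)B$, where $\alpha$, $\gamma$ and $\mu$ do not
depend on the law of $N$. Hence $\omega_1=(4S)^{-1}\int\gamma^2\,d\mu$. This
is positive, because $\gamma>0$ everywhere in the first model and
$\gamma(1)>0$ in the second. Let $M$ be the number of switches in the sorted
string $B_{(1)},\dots,B_{(n)}$. Then $\Delta_1(g_{1,t})=\gamma(t)^2EM/(2n)$,
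so $b_1=2\omega_1EM/n$.

Call observation $i$ \emph{isolated} if $N_i\ne N_j$ for all $j\ne i$. With
$\pi_m=\pr(N=m)$, this has probability $s_n=\sum_m\pi_m(1-\pi_m)^{n-1}$.
Condition on $N_i$ and on all the other observations. If $i$ is isolated, this
determines its position in the sorted sample, while $B_i$ remains a fair coin.
So, unless it comes last, it forms a switch with its successor with
probability $1/2$. Only one observation comes last, so $EM\ge(ns_n-1)/2$ and
\begin{equation}\label{lower}
b_1\ge\omega_1(s_n-1/n).
\end{equation}

Under M1, $\pi_m\le\log(1+1/m)\le1/m$. Keeping only the terms with $m\ge n$
gives
\[
s_n\ge(1-1/n)^{n-1}\,\pr(N\ge n)\ge\frac1{e(1+\log n)} .
\]
By (\ref{lower}), $b_1\ge3\delta_n/2$ for all large $n$. The event
$\mathcal E_1$ of Step~2 then implies $|\ho_1-\omega_1|>\delta_n$.

Under M2, $s_n=(1-n^{-2})^{n-1}\ge1-1/n$. By (\ref{lower}),
$\omega_1-b_1\le2/n\le\delta_n/2$ for all large $n$. The event $\mathcal E_1$
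then implies $\ho_1<\delta_n$, that is, $1\notin\hI$.

In both cases $S$ is fixed, so $\pr(\mathcal E_1)\ge1-\eta_n\to1$.
\hfill$\square$

\end{appendices}

\section*{References}

\refmark Azadkia, M. and Chatterjee, S. (2021). A simple measure of
conditional dependence. \emph{The Annals of Statistics}, \textbf{49},
3070--3102.

\refmark Azadkia, M., Chen, L., and Han, F. (2025). Bias correction for
Chatterjee's graph-based correlation coefficient. \emph{arXiv:2508.09040}.

\refmark Bousquet, O. and Elisseeff, A. (2002). Stability and generalization.
\emph{Journal of Machine Learning Research}, \textbf{2}, 499--526.

\refmark B\"ucher, A. and Dette, H. (2024). On the lack of weak continuity of
Chatterjee's correlation coefficient. \emph{arXiv:2410.11418}.

\refmark Chatterjee, S. (2021). A new coefficient of correlation.
\emph{Journal of the American Statistical Association}, \textbf{116},
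2009--2022.

\refmark Chen, L.-P. (2020). A note of feature screening via rank-based
coefficient of correlation. \emph{arXiv:2008.04456}.

\refmark Chen, S., Peng, H., and Zhou, M. (2026). Model-free feature screening
via revised Chatterjee's rank correlation for ultra-high dimensional censored
data. \emph{arXiv:2603.27085}.

\refmark Dette, H., Siburg, K. F., and Stoimenov, P. A. (2013). A copula-based
non-parametric measure of regression dependence. \emph{Scandinavian Journal of
Statistics}, \textbf{40}, 21--41.

\refmark Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh
dimensional feature space (with discussion). \emph{Journal of the Royal
Statistical Society, Series B}, \textbf{70}, 849--911.

\refmark Kroll, M. (2024). Extension of process convergence with application
to Chatterjee's rank correlation. \emph{arXiv:2408.11547}.

\refmark Li, R., Zhong, W., and Zhu, L. (2012). Feature screening via distance
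correlation learning. \emph{Journal of the American Statistical Association},
\textbf{107}, 1129--1139.

\refmark Lin, Z. and Han, F. (2022). Limit theorems of Chatterjee's rank
correlation. \emph{arXiv:2204.08031}.

\refmark McDiarmid, C. (1989). On the method of bounded differences. In
\emph{Surveys in Combinatorics, 1989}, 148--188. Cambridge University Press.

\refmark Rice, J. (1984). Bandwidth choice for nonparametric regression.
\emph{The Annals of Statistics}, \textbf{12}, 1215--1230.

\refmark Stone, C. J. (1977). Consistent nonparametric regression.
\emph{The Annals of Statistics}, \textbf{5}, 595--620.

\end{document}
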